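# Splitters, Random Rectifiers and Dimension Reduction for Information Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which locally quadratic $f$-divergences admit an analogue of the Johnson–Lindenstrauss lemma. Given $n$ distributions at mutual Hellinger distance at least $\delta$, and a bounded divergence, we construct $n$ distributions on $\mathrm{polylog}(n/\delta)$ symbols that reproduce all pairwise divergences within a factor $1\pm\varepsilon$. The divergence need not be symmetric or embeddable in Hilbert space, and its values are not rescaled. Every unbounded divergence requires $n/4$ symbols. For the asymmetric $\alpha$-divergences, we also prove that the exponent of the logarithm must tend to infinity as $\varepsilon\to0$.

## I. Introduction

Documents, images and the outputs of classifiers are often represented by distributions on very large alphabets. They are compared through $f$-divergences [1], for example in clustering [2] and approximate inference [3]. For Euclidean data, the Johnson–Lindenstrauss lemma reduces $n$ points to $O(\varepsilon^{-2}\log n)$ dimensions with relative error $\varepsilon$ [4]. Much less is known about reducing the alphabet of $n$ distributions. Early results concern particular distances or restricted inputs [5], [6]. The strongest general result is due to Abdullah, Kumar, McGregor, Vassilvitskii and Venkatasubramanian [7]. They reach $O(\varepsilon^{-2}\log n)$ symbols, up to a common scale factor, for smooth divergences that are squared Hilbert distances. Their proof passes through Hilbert space, so it excludes every asymmetric divergence. On the other side, total variation requires polynomially many symbols [8]. This leaves open which divergences can be reduced, and whether a Hilbert embedding is necessary.

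We answer both questions for divergences that are quadratic near the diagonal. For polynomially separated inputs, reduction to polylogarithmically many symbols is possible exactly when the divergence is bounded (Theorem 2). To our knowledge, this is the first such result for a divergence that is not a squared Hilbert distance. The exponent in our bound depends on $\varepsilon$, and this is unavoidable (Theorem 3). The construction splits each probability by magnitude, passes the result through a chain of smoothing blocks, and reads each block with random rectifiers. It borrows the spreading of mass over logarithmic scales from embezzling states [9], the objective of $Q$-aggregation [10], Gaussian smoothing as in [11], and Nash's twist [12]. Gluing embeddings of single scales is also a familiar device [13].

### A. Notation

All alphabets are finite. We write $h^2(p,q)=\sum_i(\sqrt{p(i)}-\sqrt{q(i)})^2$. A family $(p_x)_{x\in X}$ of $n\ge2$ distributions is *$\delta$-separated*, for $0<\delta\le1$, if $h(p_x,p_y)\ge\delta$ whenever $x\ne y$. We put
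$$\Lambda=2+\ln(n/\delta).$$
For a family $(F_x)$ and a pair $x,y$, we write $\Delta F=F_x-F_y$. The Hilbert, supremum and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm HS}$. The expression $a\pm b$ denotes a number within $b$ of $a$. Unless stated otherwise, $C$ is an absolute constant whose value may change.

## II. Divergence Preservation and Boundedness

Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$. Define $D_f(p\|q)=\sum_iq(i)f(p(i)/q(i))$, with the usual limits at zero. We call $D_f$ *locally quadratic* if $f(t)/(t-1)^2$ has a finite positive limit at $t=1$. We call it *bounded* if $f(0+)$ and $\lim_{t\to\infty}f(t)/t$ are finite.

The Hellinger, Jensen–Shannon and triangular divergences have both properties. So do the $\alpha$-divergences
$$D_\alpha(p\|q)=\sum_i\big[\alpha p(i)+(1-\alpha)q(i)-p(i)^\alpha q(i)^{1-\alpha}\big],\qquad0<\alpha<1.$$
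The Kullback–Leibler and Pearson divergences are locally quadratic and unbounded.

An *$\varepsilon$-reduction* of $(p_x)$ is a family of distributions $(q_x)$ such that
$$D_f(q_x\|q_y)=(1\pm\varepsilon)\,D_f(p_x\|p_y)\qquad\text{for all }x,y.$$
A *rescaled* reduction allows a common positive factor on the right. Our upper bounds use no rescaling, and our lower bounds permit it. We first show that boundedness is necessary.

**Proposition 1.** *Let $D_f$ be unbounded. For every even $n\ge64$, there is a $1/n$-separated family of $n$ distributions whose rescaled $\frac12$-reductions all use at least $n/4$ symbols.*

*Proof.* Exchanging the arguments if necessary, assume $f(0+)=\infty$. Put $k=n/2$ and $b=1/(32k)$, and let $0<a\le b/4$. For $i\le k$, let $p_i$ and $p_i'$ give symbol $i$ the masses $a$ and $1/4$, respectively. Both give mass $b$ to every other symbol in $\{1,\dots,k\}$, and the remainder to symbol $0$. This family is $1/n$-separated.

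Put $A=bf(a/b)$, which tends to infinity as $a\to0$. For small $a$,
$$D_f(p_i\|p'_j)\le2A\quad(i\ne j),\qquad D_f(p_i\|p'_i)\ge\tfrac14f(4a)\ge8kA.$$
Consider a reduction $(q_i,q_i')$ to $m<k/2$ symbols with scale factor $c$. For each $i$, some symbol contributes at least $4cA$ to $D_f(q_i\|q_i')$. Two indices $i\neq j$ share this symbol and the sign of $q_i-q_i'$ there.

Suppose the sign is negative, and label the indices so that $q_i\le q_j<q_j'$ at this symbol. By convexity, it contributes at least $4cA$ to $D_f(q_i\|q_j')\le3cA$, a contradiction. For a positive sign, reverse the inequalities between the masses. ∎

For bounded divergences, it is convenient to work with square roots. Given $\theta:[-1,1]\to\mathbb R$ and $a,b\ge0$, define
$$\psi_\theta(a,b)=(a-b)^2\,\theta\!\left(\frac{a-b}{a+b}\right),\qquad\psi_\theta(0,0)=0.$$
This function is homogeneous of degree two. For nonnegative vectors $Y,Y'$, let $\Psi_\theta(Y,Y')$ be the sum of $\psi_\theta$ over the coordinates. For functions on a measure space, we integrate instead.

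Call $\theta$ *centered* if it is $1$-Lipschitz and $\theta(0)=0$. Let $\Theta$ consist of the centered functions and the constant $1$. We will preserve $\Psi_\theta(\sqrt{p_x},\sqrt{p_y})$ for all $\theta\in\Theta$ at once.

**Property 1.** *For $\theta\in\Theta$, we have $|\psi_\theta(a,b)|\le(a-b)^2$ and*
$$|\Psi_\theta(Y,Y')-\Psi_\theta(Z,Z')|\le4\big(\|Y-Z\|+\|Y'-Z'\|\big)\big(\|Y-Y'\|+\|Z-Z'\|\big).\tag{1}$$
*For centered $\theta$, we also have*
$$|\psi_\theta|\le\frac{|a-b|^3}{a+b},\qquad|\partial_a\psi_\theta|,\ |\partial_b\psi_\theta|\le\frac{4(a-b)^2}{a+b}.\tag{2}$$

*Proof.* By approximation, take $\theta$ smooth. The partial derivatives of $(a-b)/(a+b)$ are at most $2/(a+b)$ in magnitude, which gives (2). Hence the partial derivatives of $\psi_\theta$ are at most $4|a-b|$ in magnitude for every $\theta\in\Theta$. Integration along a segment and Cauchy–Schwarz give (1). ∎

## III. Single Block Construction

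Fix a large integer $T$, which controls the accuracy. Put
$$\tau=e^{-2T},\qquad\eta=\Lambda^{-2}.$$
Throughout the construction, we assume that $\Lambda$ is sufficiently large in terms of $T$. This can be arranged by decreasing $\delta$. Since $\Lambda\ge2$, doing so only changes the exponent in a bound of the form $\Lambda^{C(T)}$.

### A. A magnitude splitter

We first replace the distributions by bounded functions on a common measure space. Let $\phi(s)=\sqrt{2/T}\sin(\pi s/T)$ on $[0,T]$, and let $\phi=0$ elsewhere. For $a>0$, define $V(a)=(\phi(t-\ln a))_{t\in\mathbb Z}$. The integer translates of $\phi^2$ sum to $1$, and those of $(\phi')^2$ sum to $\pi^2/T^2$ almost everywhere. Therefore,
$$\|V(a)\|=1,\qquad\|V(a)-V(b)\|\le\frac\pi T\,|\ln(a/b)|.$$
Give the pair $(i,t)$ measure $\mu(i,t)=e^{2t}$, and set
$$u_x(i,t)=e^{-t}\,a\,V_t(a),\qquad a=\sqrt{p_x(i)},$$
with value zero if $a=0$. We keep only the finitely many pairs $\omega=(i,t)$ at which some $u_x$ is nonzero. From now on, $d=d_{xy}=\|u_x-u_y\|$, with the norm taken in $L_2(\mu)$.

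**Proposition 2.** *We have $0\le u_x\le1$, $\|u_x\|=1$ and $\int u_x\,d\mu\le\sqrt T\,e^T$. For every $\theta\in\Theta$,*
$$\Psi_\theta(\tau+u_x,\tau+u_y)=\Psi_\theta(\sqrt{p_x},\sqrt{p_y})\pm\frac CT\,h^2(p_x,p_y).$$
*In particular, $d^2=(1\pm C/T)h^2(p_x,p_y)$, and $d\ge\delta/2$ for $x\ne y$.*

*Proof.* At most $T$ entries of $V(a)$ are nonzero, and $e^{-T}<ae^{-t}<1$ at those entries. This gives the first three claims.

Fix a symbol whose two square-root probabilities are $a\ge b$, with $a>0$. Then
$$\|bV(b)-bV(a)\|\le\pi(a-b)/T.$$
The pair $(aV(a),bV(a))$ has $\Psi_\theta$ exactly equal to $\psi_\theta(a,b)$. By (1), splitting changes the contribution of this symbol by at most $C(a-b)^2/T$.

It remains to add $\tau$. The indices with $V_t(a)\le T^{-3/2}$ carry at most $C(a-b)^2/T^2$ of $\|aV(a)-bV(b)\|^2$. At every other index, $u_x+u_y\ge e^{-T}T^{-3/2}$. Adding $\tau$ there changes the argument of $\theta$ by at most $2e^{-T}T^{3/2}\le1/T$. Summing over symbols completes the proof. ∎

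### B. Random rectifiers and their limitation

Let $g$ be the rounded rectifier
$$g(z)=\begin{cases}\tau/4,&z\le0,\\ \tau/4+z^2/\tau,&0\le z\le\tau/2,\\ z,&z\ge\tau/2.\end{cases}$$
Given an intensity $\kappa>0$, draw independent Poisson variables $n_\omega$ with means $\kappa\mu(\omega)$. The *unit* with bias $\beta$ maps a function $F$ to
$$U(F)=\kappa^{-1/2}g(\beta+\xi(F)),\qquad\xi(F)=\sum_\omega\big(n_\omega-\kappa\mu(\omega)\big)F(\omega).$$

**Proposition 3.** *Suppose that $F$ satisfies*
$$\beta+F\ge\tau/2,\qquad\kappa\int\min\big(|F|/\tau,\ F^2/\tau^2\big)\,d\mu\le T^{-2},\tag{3}$$
*and that $F'$ does too. Then, for $\theta\in\Theta$,*
$$\mathbb E\,\psi_\theta(U(F),U(F'))=\Psi_\theta(\beta+F,\beta+F')\pm\frac CT\|F-F'\|^2.$$

*Proof.* Write $\psi_\theta(g(\beta+z),g(\beta+z'))=(z-z')^2\,\Gamma(z,z')$. We have $g\ge\tau/4$ and $0\le g'\le1$, and $g'$ is $2/\tau$-Lipschitz. Hence $|\Gamma|\le1$, and $\Gamma$ is $C/\tau$-Lipschitz.

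Put $\boldsymbol\xi=(\xi(F),\xi(F'))$, $\mathbf F=(F,F')$ and $v=F-F'$. A Poisson variable $n$ with mean $m$ satisfies $\mathbb E[(n-m)\varphi(n)]=m\,\mathbb E[\varphi(n+1)-\varphi(n)]$. Applying this to one factor $\xi(v)$ gives
$$\frac1\kappa\mathbb E\big[\xi(v)^2\Gamma(\boldsymbol\xi)\big]=\int v^2\,\mathbb E\,\Gamma(\boldsymbol\xi+\mathbf F)\,d\mu+\int v\,\mathbb E\big[\xi(v)\big(\Gamma(\boldsymbol\xi+\mathbf F)-\Gamma(\boldsymbol\xi)\big)\big]\,d\mu.$$
Splitting $F$ at magnitude $\tau$ and using (3), we obtain
$$\mathbb E|\xi(F)|\le2\kappa\int_{|F|>\tau}|F|\,d\mu+\Big(\kappa\int_{|F|\le\tau}F^2d\mu\Big)^{1/2}\le\frac{3\tau}T,$$
and likewise for $F'$. The first integral is therefore within $C\|v\|^2/T$ of
$$\int v^2\,\Gamma(\mathbf F)\,d\mu=\Psi_\theta(\beta+F,\beta+F').$$
In the second integral, the difference of $\Gamma$ is at most $C\min(1,|\mathbf F|/\tau)$. By (3), this function has norm at most $C/(T\sqrt\kappa)$. Since $\mathbb E|\xi(v)|\le\sqrt\kappa\|v\|$, the integral is at most $C\|v\|^2/T$ in magnitude. ∎

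A unit is thus nearly correct in expectation. Its fluctuations obey Bernstein's moment bound
$$\big(\mathbb E|\kappa^{-1/2}\xi(v)|^q\big)^{1/q}\le Cq\big(\|v\|+\kappa^{-1/2}\|v\|_\infty\big),\qquad q\ge2.\tag{4}$$
The last term is the limitation. A small number of units cannot measure a difference supported on a set of very small measure.

### C. Overcoming the limitation by smoothing

We now extract a part $G$ whose differences have small supremum norm. The remainder $\rho'$ is passed to the next block. A third output $H$ carries the squared distance lost in the decomposition.

Fix an integer $K\ge2$ and put $\lambda=\eta^{10K+3}$. The constants $C$ below do not depend on $K$.

**Proposition 4.** *Let $s>0$. Suppose that $\rho_x\in L_2(\mu)$ satisfy $\|\rho_x\|_\infty\le2$ and $\|\Delta\rho\|\le2d$. There is a random decomposition $\rho_x=G_x+\rho'_x$, together with Hilbert space vectors $H_x$, that has finitely many outcomes and the following properties.*

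*(a) $G_x=\sum_y\nu_{xy}\rho_y$ is a convex combination with $\sum_y\nu_{xy}d_{xy}\le s$. Moreover, $\|\rho'_x\|\le\eta s$ and $\|H_x\|\le\eta s$.*

*(b) $\|\Delta G\|_\infty\le\eta d/(\lambda s)$.*

*(c) Every pair satisfies $\|\Delta H\|\le Cd$ and $\|\Delta G\|^2+\|\Delta\rho'\|^2\le\|\Delta\rho\|^2+C\eta d^2$. If $d\notin(\lambda s,s)$, then*
$$\|\Delta G\|^2+\|\Delta\rho'\|^2+\|\Delta H\|^2=\|\Delta\rho\|^2\pm C\eta d^2.$$

*(d) Every pair satisfies*
$$\mathbb E\int|\rho'_x|\,(\Delta G)^2d\mu\le\frac C{\ln K}\,\mathbb E\big(\|\Delta\rho\|^2-\|\Delta\rho'\|^2\big)+C\eta d^2.$$

*Proof.* **A local denoiser.** Put $w_x=(\rho_x,\eta u_x)$ in the finite-dimensional space $\mathcal H=L_2(\mu)^2$. Then $\eta d\le\|\Delta w\|\le3d$. For $w\in\mathcal H$, minimize
$$\|\bar w-w\|^2+\eta\sum_y\nu_y\|w_y-\bar w\|^2,\qquad\bar w=\sum_y\nu_yw_y,$$
over probability vectors $\nu$, and let $\Pi(w)$ be the optimal $\bar w$. Equivalently, we maximize
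$$\langle\bar w,w\rangle-\frac{1-\eta}2\|\bar w\|^2-\frac\eta2\sum_y\nu_y\|w_y\|^2.$$
Thus $\Pi$ is the gradient of the conjugate of a $(1-\eta)$-strongly convex function, and
$$\langle\Pi(w)-\Pi(w'),w-w'\rangle\ge(1-\eta)\|\Pi(w)-\Pi(w')\|^2.\tag{5}$$

Let $Z$ be standard Gaussian in $\mathcal H$. For $1\le i\le2K$, set
$$\sigma_i=\eta^{5i}s,\qquad\Phi_i(w)=\mathbb E\,\Pi(w+\sigma_iZ).$$
By Jensen's inequality, $\Phi_i$ also satisfies (5). Its Jacobian is symmetric, with spectrum in $[0,1/(1-\eta)]$, and equals $\sigma_i^{-1}\mathbb E[\Pi(w+\sigma_iZ)Z^\top]$. Bessel's inequality gives
$$\|D\Phi_i(w)-D\Phi_i(w')\|_{\rm HS}\le2\|w-w'\|/\sigma_i.\tag{6}$$

At $w=w_x+\sigma_iZ$, compare the optimal $\nu$ with the point mass at $x$. This yields
$$\eta\sum_y\nu_y\|w_y-w_x\|^2\le2\sigma_i\zeta\sum_y\nu_y\|w_y-w_x\|,\qquad\zeta=\max_{y\ne x}\frac{|\langle Z,w_y-w_x\rangle|}{\|w_y-w_x\|}.$$
Hence $\sum_y\nu_y\|w_y-w_x\|\le2\sigma_i\zeta/\eta$. Since $\mathbb E\zeta\le\sqrt{2\Lambda}$, the point $\Phi_i(w_x)$ is a convex combination of the $w_y$ whose weights satisfy
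$$\sum_y\nu_y\|w_y-w_x\|\le\eta^{-2}\sigma_i.\tag{7}$$

Let $G^i_x$ be the first component of $\Phi_i(w_x)$, and put $z_i=\Delta G^i$. The first component of $\Pi$ takes values in $[-2,2]$. The total variation bound for shifted Gaussians therefore gives
$$\|z_i\|_\infty\le5d/\sigma_i.\tag{8}$$

**The choice of $G$.** Draw $k$ uniformly from $\{1,\dots,K\}$. Let the weights $c_{ki}$ be proportional to $1/(i-k+1)$ for $k\le i\le2K$, vanish otherwise, and sum to one. Put
$$\Phi=\sum_ic_{ki}\Phi_i,\qquad G_x=\sum_ic_{ki}G_x^i.$$
Then (7) gives the claims about $G$ and $\rho'$ in (a), and (8) gives (b).

By (5), $\|z_i\|\le6d$ and $\langle\Delta\rho,z_i\rangle\ge\|z_i\|^2-C\eta d^2$. Also, $\|\Delta G\|^2\le\sum_ic_{ki}\|z_i\|^2$. Therefore,
$$\|\Delta\rho\|^2-\|\Delta\rho'\|^2=2\langle\Delta\rho,\Delta G\rangle-\|\Delta G\|^2\ge\sum_ic_{ki}\|z_i\|^2-C\eta d^2.\tag{9}$$
This proves the inequality for $G$ and $\rho'$ in (c).

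**The choice of $H$.** Let $A=D\Phi(w)$, let $P$ be the projection onto the first component of $\mathcal H$, and define
$$M(w)=(1+4\eta)I-APA-(I-A)P(I-A).$$
We have $2I\succeq M\succeq4\eta I+2A(I-A)\succeq\eta I$. By (6), $M$ is $C/\sigma_{2K}$-Lipschitz in the Hilbert–Schmidt norm.

Let $\varphi_M$ be the centered Gaussian density with covariance $M$. Along a path of covariances, the squared speed of $\sqrt{\varphi_M}$ in $L_2$ is $\frac18\operatorname{tr}[(M^{-1}\dot M)^2]$. Consequently,
$$\|\sqrt{\varphi_M}-\sqrt{\varphi_{M'}}\|\le\|M-M'\|_{\rm HS}/\eta\qquad\text{if }M,M'\succeq\eta I.$$
Put $r=\eta^2\sigma_{2K}$, and define $H_x\in L_2(\mathcal H;\mathbb C)$ by
$$H_x(z)=r\sqrt{\varphi_{M(w_x)}(z)}\;e^{\mathrm i\langle z,w_x\rangle/r}.$$
Its norm is $r\le\eta s$. With $v=\Delta w$ and $M=M(w_x)$, the Gaussian characteristic function gives
$$\|\Delta H\|=r\sqrt{2-2e^{-\langle v,Mv\rangle/(2r^2)}}\pm C\eta d.$$
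In particular, $\|\Delta H\|\le Cd$.

If $d\le\lambda s=\eta r$, this formula gives $\|\Delta H\|^2=\langle v,Mv\rangle\pm C\eta d^2$. Moreover, (6) shows that $\Phi(w_x)-\Phi(w_y)$ is within $C\eta d$ of $D\Phi(w_x)v$. The definition of $M$ now gives the identity in (c). If $d\ge s$, that identity follows from (a), since $\|\Delta\rho'\|$ and $\|\Delta H\|$ are at most $2\eta d$.

**The overlap bound.** Define the nested sets
$$S_j=\Big\{\omega:\max_{j\le i\le2K}|\rho_x(\omega)-G^i_x(\omega)|>\eta\Big\},\qquad S_{2K+1}=\emptyset.$$
By (7) and Chebyshev's inequality, $\mu(S_j)\le2\eta^{-6}\sigma_j^2$. Then (8) gives $\|z_i1_{S_{i+1}}\|\le8\eta^2d$.

Let $\tilde z_i$ equal $z_i$ outside $S_{i+1}$ and zero on it. We have $|\rho'_x|\le4$ everywhere and $|\rho_x'|\le\eta$ outside $S_k$. Thus
$$\int|\rho'_x|(\Delta G)^2d\mu\le8\int_{S_k}\Big(\sum_ic_{ki}\tilde z_i\Big)^2d\mu+C\eta d^2.$$
At a point of $S_j\setminus S_{j+1}$, only indices $k\le j\le i$ contribute, and
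$$c_{ki}\le\frac1{\big((j-k)+(i-j)+1\big)\ln K}.$$
Hilbert's inequality states that the matrix $(1/(a+b+1))_{a,b\ge0}$ has operator norm $\pi$. Applying it at each point gives
$$\mathbb E\int_{S_k}\Big(\sum_ic_{ki}\tilde z_i\Big)^2d\mu\le\frac{\pi^2}{K\ln^2K}\sum_i\|z_i\|^2.$$
For every $i\le2K$, we have $\sum_{k\le\min(i,K)}1/(i-k+1)\ge1/2$. Hence $\mathbb E\,c_{ki}\ge1/(CK\ln K)$. Taking expectations in (9) proves (d). ∎

## IV. Block Chain Construction

We now connect blocks at decreasing scales. Put
$$\gamma=\tau/T,\qquad Q=(T/\gamma)^2,\qquad K=\lceil e^{TQ}\rceil,\qquad L=\lceil\Lambda\rceil.$$
Draw $J$ uniformly from $\{1,\dots,T\}$, and set $s_\ell=\lambda^{J+\ell T}$ for $0\le\ell\le L$. Then $s_L\le\delta/2\le d$ for distinct points. Call a pair *good* if $d$ lies in none of the intervals $(\lambda s_\ell,s_\ell)$. Each pair is good with probability at least $1-1/T$.

From here on, superscripts index blocks. Start with $\rho^0=u$. Apply Proposition 4 to $\rho^\ell$ at scale $s_\ell$, with fresh randomness, to obtain $G^\ell$, $\rho^{\ell+1}$ and $H^\ell$. The part extracted before block $\ell$ is
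$$B^\ell=u-\rho^\ell=\sum_{i<\ell}G^i.$$

The hypotheses of Proposition 4 persist along the chain. Part (c) gives $\|\Delta\rho^\ell\|\le2d$, since $L\eta$ is small. Hence $\|\Delta B^\ell\|\le3d$. Part (b) gives, for $\ell\ge1$,
$$\|\Delta B^\ell\|_\infty\le\frac{2\eta d}{\lambda s_{\ell-1}}\le\frac{2\eta d}{s_\ell}.\tag{10}$$
By (a) and (10), the function
$$B_x^{\ell+1}=\sum_y\nu_{xy}u_y+\sum_y\nu_{xy}(B_x^\ell-B_y^\ell)$$
takes values in $[-2\eta,1+2\eta]$. Thus $\|\rho_x^{\ell+1}\|_\infty\le2$, as required.

A divergence depends on the ratio of two values as well as their difference. We therefore route $G^\ell$ to a unit whose bias matches $B^\ell$. Draw $o$ uniformly from $[0,\gamma)$, independently of the chain, and put $\beta_j=o+j\gamma$.

Define $\chi:\mathbb R\to\ell_2(\mathbb Z)$ to equal the basis vector $e_j$ on the *plateau* $[\beta_j,\beta_{j+1}-\gamma/T]$. Between plateaus, it moves at constant speed along the quarter circle from $e_j$ to $e_{j+1}$. Then $\|\chi\|=1$, the map $\chi$ is $2\sqrt Q$-Lipschitz, and $\chi_j$ is supported within $\gamma$ of $\beta_j$. Set
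$$F^{\ell j}_x=\chi_j(B_x^\ell)\,G_x^\ell.$$
We keep only the $O(1/\gamma)$ channels with $\beta_j\in[-2\gamma,1+2\gamma]$, since the others vanish. For $\ell=0$, we instead use the single channel $G^0$, with $\beta_j$ replaced by zero. Pointwise,
$$\sum_j(\Delta F^{\ell j})^2=(\Delta G^\ell)^2+G_x^\ell G_y^\ell\,\|\chi(B_x^\ell)-\chi(B_y^\ell)\|^2.\tag{11}$$
When the channel is selected by the sign of the signal, the same identity gives the distance formula for the sign splitter in [14].

Feed $F^{\ell j}$ to a unit with bias $\tau+\beta_j$ and intensity
$$\kappa_0=T^2\tau^2,\qquad\kappa_\ell=s_{\ell-1}^{-2}\quad(\ell\ge1).$$
Let $Y_x$ be the vector of outputs of all these units.

**Proposition 5.** *We have $\mathbb E\|Y_x\|^2=1\pm C/T$. For every pair and every $\theta\in\Theta$,*
$$\mathbb E\,\Psi_\theta(Y_x,Y_y)+\theta(0)\,\mathbb E\sum_\ell\|\Delta H^\ell\|^2=\Psi_\theta(\tau+u_x,\tau+u_y)\pm\frac CT\,d^2.$$

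*Proof.* We first check (3). Where $\chi_j\ne0$, the value $\beta_j+F^{\ell j}$ is within $\gamma$ of a number between $B^\ell$ and $B^{\ell+1}$. Thus $\tau+\beta_j+F^{\ell j}\ge\tau-2\gamma\ge\tau/2$ everywhere. For $\ell\ge1$, part (a) of Proposition 4 gives $\|G_x^\ell\|\le\eta s_{\ell-1}$, so $\kappa_\ell\|F_x^{\ell j}\|^2/\tau^2\le T^{-2}$. For $\ell=0$, the function $G_x^0$ is a convex combination of the $u_y$, so $\kappa_0\int G_x^0\,d\mu/\tau\le T^{5/2}e^{-T}\le T^{-2}$.

The last bound also gives $\xi(G_x^0)\ge-\tau/T^2$. The first unit therefore stays in the linear range of $g$, and its mean square is $T^{-2}+\|G_x^0\|^2=1\pm C/T$. Each unit of block $\ell\ge1$ has mean square at most $Cs_{\ell-1}^2$. These contribute at most $C\lambda^2/\gamma\le1/T$ in total, which proves the first claim.

**The cost of routing.** Define
$$E=Q\sum_{\ell\ge1}\int|G_x^\ell|\,(\Delta B^\ell)^2d\mu.$$
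By Cauchy–Schwarz and (10),
$$\int|\rho_x^{\ell+1}|(\Delta B^\ell)^2d\mu\le\|\rho_x^{\ell+1}\|\,\|\Delta B^\ell\|_\infty\|\Delta B^\ell\|\le6\eta^2d^2.$$
Since $G^\ell=\rho^\ell-\rho^{\ell+1}$ and $B^\ell=B^{\ell-1}+G^{\ell-1}$, it follows that
$$\int|G_x^\ell|(\Delta B^\ell)^2d\mu\le2\int|\rho_x^\ell|(\Delta G^{\ell-1})^2d\mu+18\eta^2d^2.$$
Apply Proposition 4(d) conditionally on the preceding blocks. The resulting sum telescopes, and
$$\mathbb E\,E\le Q\Big(\frac C{\ln K}+CL\eta\Big)d^2\le\frac CT\,d^2.\tag{12}$$
By (11) and Proposition 4(c),
$$\sum_{\ell,j}\|\Delta F^{\ell j}\|^2=\sum_\ell\|\Delta G^\ell\|^2\pm CE,\qquad\sum_\ell\|\Delta G^\ell\|^2\le2d^2.\tag{13}$$
Proposition 3 now lets us replace $\mathbb E\Psi_\theta(Y_x,Y_y)$, at a cost of $Cd^2/T$, by the expectation of
$$W_\theta=\sum_{\ell,j}\Psi_\theta\big(\tau+\beta_j+F_x^{\ell j},\ \tau+\beta_j+F_y^{\ell j}\big).$$

**The case $\theta=1$.** For a good pair, Proposition 4(c) and $\|\Delta\rho^{L+1}\|\le2\eta d$ give
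$$\sum_\ell\big(\|\Delta G^\ell\|^2+\|\Delta H^\ell\|^2\big)=(1\pm CL\eta)\,d^2.$$
For any other pair, only one block is exceptional, so this sum is at most $Cd^2$. Together with (12) and (13), this proves the claim.

**The case of centered $\theta$.** Consider a good pair, and let $\ell$ be the least index with $d\ge s_\ell$. Then $d\le\lambda s_i$ for all $i<\ell$. We treat the blocks in three groups.

For $i<\ell$, Proposition 4(b) and (10) give $\|\Delta F^{ij}\|_\infty\le C\sqrt Q\,\eta\le\tau/T$. By (2) and (13), these blocks contribute at most $(2d^2+CE)/T$ to $|W_\theta|$.

For $i>\ell$, we have $\sum_j\|\Delta F^{ij}\|^2\le4\eta^2s_{i-1}^2$. These blocks contribute at most $8\eta^2d^2$ in total.

For block $\ell$, fix $\omega$. Since $|\Delta B^\ell(\omega)|\le2\eta$, both values of $B^\ell$ lie on one plateau with probability at least $1-2/T$ over $o$. In that event only one channel contributes, and its two arguments are within $\gamma$ of $\tau+B_x^{\ell+1}(\omega)$ and $\tau+B_y^{\ell+1}(\omega)$. For $\ell=0$, this description always holds. By (2), the contribution differs from $\psi_\theta(\tau+B_x^{\ell+1},\tau+B_y^{\ell+1})$ by at most
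$$\frac CT\big((\Delta G^\ell)^2+(\Delta B^{\ell+1})^2\big).$$
In the complementary event, (11) bounds the difference by
$$(\Delta G^\ell)^2+(\Delta B^{\ell+1})^2+CQ\,|G_x^\ell|(\Delta B^\ell)^2.$$
Averaging over $o$ and integrating gives an error of at most $Cd^2/T+CE$. Finally, $\|\rho^{\ell+1}_x\|,\|\rho^{\ell+1}_y\|\le\eta d$. By (1), we may replace $B^{\ell+1}$ by $u$ at a cost of $C\eta d^2$.

If the pair is not good, (13) bounds the whole error by $Cd^2+CE$. This event has probability at most $1/T$, so (12) completes the proof. ∎

**Theorem 1.** *For every $\varepsilon>0$, there is a constant $C(\varepsilon)$ with the following property. For every $\delta$-separated family $(p_x)$ of $n$ distributions, there are distributions $(q_x)$ on at most $\Lambda^{C(\varepsilon)}$ symbols such that*
$$\big|\Psi_\theta(\sqrt{q_x},\sqrt{q_y})-\Psi_\theta(\sqrt{p_x},\sqrt{p_y})\big|\le\varepsilon\,h^2(p_x,p_y)$$
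*for all $x,y$ and all $\theta\in\Theta$.*

*Proof.* **Sampling.** Let $C_T$ denote constants depending only on $T$. Every channel satisfies
$$\|\Delta F^{\ell j}\|\le C_Td,\qquad\kappa_\ell^{-1/2}\|\Delta F^{\ell j}\|_\infty\le C_T\lambda^{-T-1}d.$$
Put $q=\lceil3\Lambda\rceil$. By (4), the random variable $\Psi_\theta(Y_x,Y_y)/d^2$ has $L_q$ norm at most $C_TLq^2\lambda^{-2T-2}$. The same bound holds for $\|Y_x\|^2$.

For the average of $m_0$ independent copies of a variable $V$, the Marcinkiewicz–Zygmund inequality bounds the $L_q$ deviation from the mean by $C\sqrt{q/m_0}\,\|V\|_{L_q}$. We may therefore choose $m_0=\Lambda^{O(KT)}$ so that each of our averages deviates by more than $1/T$ with probability at most $e^{-q}$.

Take a union bound over all points, all pairs, and a finite $1/T$-net of $\Theta$ in the supremum norm. There are at most $C_Te^{2\Lambda}$ events, so some outcome has no such deviation. The estimate for $\theta=1$ extends the conclusion from the net to all of $\Theta$. Concatenate the $m_0$ copies of $Y_x$ from this outcome, each multiplied by $m_0^{-1/2}$.

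**Adding the Hilbert part.** Let $\bar H_x$ be the direct sum of the $H_x^\ell$ over all blocks and all outcomes of the chain, weighted by the square roots of their probabilities. Then
$$\|\bar H_x\|\le\eta,\qquad\|\Delta\bar H\|^2=\mathbb E\sum_\ell\|\Delta H^\ell\|^2.$$
By [4], a linear map into $O(T^2\Lambda)$ dimensions preserves the squared norms and distances of these vectors within a factor $1\pm1/T$. Add $T\eta$ to every resulting coordinate. The coordinates are now positive, their total squared norm is $O(T^4\Lambda\eta^2)\le1/T$, and their ratios are $1\pm C/T$. By (2), they contribute at most $Cd^2/T$ for centered $\theta$.

Append these coordinates, and call the resulting vectors $Z_x$. Proposition 5 gives
$$\|Z_x\|=1\pm C/T,\qquad\Psi_\theta(Z_x,Z_y)=\Psi_\theta(\tau+u_x,\tau+u_y)\pm Cd^2/T.$$

**Normalizing.** Put $a_x=\|Z_x\|$ and $\hat Z_x=Z_x/a_x$. Then
$$\|\Delta Z\|^2=a_xa_y\|\Delta\hat Z\|^2+(\Delta a)^2.$$
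Normalization multiplies every coordinate by $1\pm C/T$. By (2), it changes $\Psi_\theta$ by at most $Cd^2/T$ for centered $\theta$. To restore the term $(\Delta a)^2$, append the two coordinates
$$T^{-1/2}(\cos b_x,\ \sin b_x),\qquad b_x=\pi/4+\sqrt T\,(a_x-1).$$
They are positive and have squared distance $(1\pm C/T)(\Delta a)^2$. For centered $\theta$, they contribute at most $Cd^2/\sqrt T$.

Every vector now has squared norm exactly $1+1/T$. Divide by this norm and square the coordinates to obtain $q_x$. By Proposition 2, the total error is at most $CT^{-1/2}h^2(p_x,p_y)$. It suffices to take $T=O(\varepsilon^{-2})$. ∎

**Theorem 2.** *For a locally quadratic $f$-divergence, the following are equivalent.*

*(a) The divergence is bounded.*

*(b) For every $\varepsilon>0$, every $\delta$-separated family of $n$ distributions has an $\varepsilon$-reduction to at most $(2+\ln(n/\delta))^{C(f,\varepsilon)}$ symbols.*

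*(c) Every $1/n$-separated family of $n$ distributions has a rescaled $\frac12$-reduction to $o(n)$ symbols.*

*Moreover, one reduction as in (b) can serve any fixed finite list of bounded, locally quadratic divergences.*

*Proof.* Assume (a), and define
$$\theta_f\!\left(\frac{\sqrt t-1}{\sqrt t+1}\right)=\frac{f(t)}{(\sqrt t-1)^2}.$$
This extends to a continuous, strictly positive function on $[-1,1]$, and $D_f(p\|q)=\Psi_{\theta_f}(\sqrt p,\sqrt q)$. In particular, $D_f\ge(\min\theta_f)\,h^2$.

The function $\theta_f$ is a uniform limit of Lipschitz functions. Each of these is a constant plus a multiple of a centered function. Theorem 1, applied with sufficiently high accuracy, gives (b) and the final assertion. Clearly (b) implies (c), and (c) implies (a) by Proposition 1. ∎

We next show that the exponent in (b) cannot be independent of $\varepsilon$. The example replaces edges recursively, as in [8], but uses cubes in place of diamonds. We need the theorem of Friedgut, Kalai and Naor [15]: a $\{\pm1\}$-valued function on the discrete cube with Fourier weight $w$ above degree one is within squared $L_2$ distance $Cw$ of a $\{\pm1\}$-valued function of at most one variable.

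**Theorem 3.** *Let $0<\alpha<1$ and $\alpha\ne1/2$. There is $c>0$ such that the following holds for every sufficiently small $\varepsilon$ and all sufficiently large $n$. Some $1/n$-separated family of at most $n$ distributions requires at least*
$$(\ln n)^{c\,\varepsilon^{-1/4}}$$
*symbols in every rescaled $\varepsilon$-reduction for $D_\alpha$.*

*Proof.* By exchanging the arguments, assume $\alpha<1/2$. Constants in this proof may depend on $\alpha$.

**The family.** Take a ground set of size $N^R$. The only pair of level zero consists of the empty set and the ground set. Given a pair $(S,S\cup A)$ of level less than $R$, with $A$ disjoint from $S$, divide $A$ into $N$ equal parts $A_i$. Include all sets
$$S_z=S\cup\bigcup_{i:z_i=1}A_i,\qquad z\in\{0,1\}^N.$$
The edges of this cube are pairs of the next level. In total we obtain at most $4^{NR}$ sets.

Let $p_S$ give mass $\varepsilon N^{-R}$ to each element of $S$, and the remainder to one extra symbol. Put $t=t(S,S')=\varepsilon N^{-R}|S\triangle S'|$. The extra symbol contributes $O(t^2)$, so
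$$D_\alpha(p_S\|p_{S'})=\varepsilon N^{-R}\big(\alpha|S\setminus S'|+(1-\alpha)|S'\setminus S|\big)\pm C\varepsilon t.\tag{14}$$
Consider a reduction $(q_S)$ to $m$ symbols. By homogeneity, we may absorb the scale factor into the vectors $q_S$. Put $Y_S=\sqrt{q_S}$.

**Consequences of asymmetry.** At a symbol with masses $(r,1)$, the expressions $h^2(q,q')-D_\alpha(q\|q')-D_\alpha(q'\|q)$ and $(1-\alpha)D_\alpha(q\|q')-\alpha D_\alpha(q'\|q)$ have the respective contributions
$$e(r)=r^\alpha+r^{1-\alpha}-2\sqrt r,\qquad\iota(r)=1-2\alpha+\alpha r^{1-\alpha}-(1-\alpha)r^\alpha.$$
Both are nonnegative by the AM–GM inequality. The function $\iota$ vanishes only at $1$, has $\iota''(1)>0$, and grows like $r^{1-\alpha}$.

Define $\varpi(a,b)=(a-b)^2\min(a,b)/\max(a,b)$, with $\varpi(0,0)=0$. Comparing behavior at $0$, $1$ and infinity gives
$$e(r)+\varpi(\sqrt r,1)\le C\iota(r).$$
All three contributions vanish when the second mass is zero.

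For every pair of sets, (14) and $e\ge0$ give
$$\|\Delta Y\|^2\ge(1-C\varepsilon)\,t.\tag{15}$$
For $S\supset S'$, (14) bounds the total contribution of $\iota$ by $C\varepsilon t$. Nested pairs therefore satisfy
$$\|\Delta Y\|^2\le(1+C\varepsilon)\,t,\qquad\sum_j\varpi\big(Y_S(j),Y_{S'}(j)\big)\le C\varepsilon t.\tag{16}$$

**One cube.** Normalize one cube so that its diagonal has $t=1$, and put $v=Y_{\mathbf1}-Y_{\mathbf0}$. For $0\le a\le w\le b$ with $a<b$, we have $(w-a)/(b-a)\le w/b$. Hence
$$(w-a)(b-w)\le(b-a)\sqrt{\varpi(w,b)}.$$
By (16) and Cauchy–Schwarz, the negative terms of $\langle Y_z-Y_{\mathbf0},Y_z-Y_{\mathbf1}\rangle$ have total magnitude at most $C\sqrt\varepsilon$. By (15) and (16), the inner product itself is $O(\varepsilon)$. The magnitudes of all its terms therefore sum to at most $C\sqrt\varepsilon$. Consequently, rounding each $Y_z(j)$ to the nearer of $Y_{\mathbf0}(j)$ and $Y_{\mathbf1}(j)$ has total squared error at most $C\sqrt\varepsilon$.

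Let $\partial_i$ denote the difference across an edge in direction $i$, and take expectations over the cube. By (15) and (16), the Fourier coefficients satisfy
$$\sum_{I\ne\emptyset}\|\widehat Y(I)\|^2\ge\frac{1-C\varepsilon}4,\qquad\sum_I|I|\,\|\widehat Y(I)\|^2=\frac14\,\mathbb E\sum_i\|\partial_iY\|^2\le\frac{1+C\varepsilon}4.$$
Thus $\sum_{|I|\ge2}|I|\,\|\widehat Y(I)\|^2\le C\varepsilon$.

Apply the Friedgut–Kalai–Naor theorem to each rounded coordinate. We obtain $W$ with $\mathbb E\|Y-W\|^2\le C\sqrt\varepsilon$. Each coordinate $W(j)$ depends on at most one variable and takes values in $\{Y_{\mathbf0}(j),Y_{\mathbf1}(j)\}$. Since $W$ has degree at most one,
$$\mathbb E\sum_i\|\partial_i(Y-W)\|^2\le C\sqrt\varepsilon.\tag{17}$$
The sum of $v_j^2$ over the nonconstant coordinates of $W$ is $\mathbb E\sum_i\|\partial_iW\|^2\ge1-C\varepsilon^{1/4}$. The remaining coordinates carry at most $C\varepsilon^{1/4}$ of $\|v\|^2$.

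For a threshold $b\ge0$, define the $1$-Lipschitz function
$$\Xi(v)=\Big(\sum_j\max(|v_j|-b,0)^2\Big)^{1/2}.$$
By (17) and the preceding estimate,
$$\mathbb E\sum_i\Xi(\partial_iY)^2\ge\mathbb E\sum_i\Xi(\partial_iW)^2-C\varepsilon^{1/4}\ge\Xi(v)^2-C\varepsilon^{1/4}.$$
This holds for every threshold, so we may undo the normalization. On some edge of the cube, $\Xi(\Delta Y)^2/t$ is at least its value on the diagonal minus $C\varepsilon^{1/4}$.

**Iteration.** Take $b=\frac12\sqrt{\varepsilon/m}$. The pair of level zero has $t=\varepsilon$, and (15) gives $\Xi(\Delta Y)^2/t\ge1/5$ there. Let $R=\lfloor c'\varepsilon^{-1/4}\rfloor$ for a small $c'>0$. Then some pair of level $R$ still has $\Xi(\Delta Y)>0$. By (16), $b^2\le2\varepsilon N^{-R}$, which means $m\ge N^R/8$.

Finally, take $N=\lfloor(\log_4n)/R\rfloor$. The separation is at least $\sqrt{\varepsilon N^{-R}}\ge1/n$ for large $n$, and the stated bound follows. ∎

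**Remark 1 (Need for separation).** The dependence on $\delta$ cannot be removed. Consider $D_\alpha$ with $\alpha<1/2$, small $\varepsilon$ and large $n$. Let $p_0$ have masses $t_k=n^{-2k}$ for $1\le k<n$, with the remainder on an extra symbol. Obtain $p_k$ by moving the mass $t_k$ to that symbol.

The estimates leading to (15) and (16) apply to $(q_0,q_k)$ with $t=t_k$. Since $\iota(r)\ge c(\sqrt r-1)^2$ for $r\le4$, the symbols with $q_0(j)>4q_k(j)$ carry between $t_k/2$ and $2t_k$ of $h^2(q_0,q_k)$. Hence $q_0$ has an entry in $[t_k/(2m),8t_k]$. For $m<n$ these intervals are disjoint, so $m\ge n-1$.

**Remark 2 (Size of the exponent).** Our proof of Theorem 1 gives an exponent that is doubly exponential in $\varepsilon^{-2}$. For $\alpha$-divergences, Theorem 3 only forces an exponent of order $\varepsilon^{-1/4}$. We have not determined its optimal growth.

## V. Conclusion

Among locally quadratic $f$-divergences, boundedness decides whether polynomially separated distributions can be reduced to a polylogarithmic alphabet. Symmetry and Hilbert embeddability are not needed, and one reduction can preserve several divergences without rescaling them. The asymmetric $\alpha$-divergences lie between the Euclidean and total variation cases. At every fixed accuracy some power of $\log n$ suffices, but no single power suffices at all accuracies.

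## References

[1] I. Csiszár, "Information-type measures of difference of probability distributions and indirect observations," *Studia Sci. Math. Hungar.*, vol. 2, 1967.

[2] I. S. Dhillon, S. Mallela, and R. Kumar, "A divisive information-theoretic feature clustering algorithm for text classification," *J. Mach. Learn. Res.*, vol. 3, 2003.

[3] T. Minka, "Divergence measures and message passing," Microsoft Research technical report, 2005.

[4] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[5] A. Bhattacharya, P. Kar, and M. Pal, "On low distortion embeddings of statistical distance measures into low dimensional spaces," arXiv:0909.3169, 2009.

[6] R. J. Kyng, J. M. Phillips, and S. Venkatasubramanian, "Johnson–Lindenstrauss dimensionality reduction on the simplex," in *Fall Workshop on Computational Geometry*, 2010.

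[7] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian, "Sketching, embedding, and dimensionality reduction for information spaces," in *AISTATS*, 2016, arXiv:1503.05225.

[8] B. Brinkman and M. Charikar, "On the impossibility of dimension reduction in $\ell_1$," *J. ACM*, vol. 52, 2005.

[9] W. van Dam and P. Hayden, "Universal entanglement transformations without communication," *Phys. Rev. A*, vol. 67, 2003.

[10] D. Dai, P. Rigollet, and T. Zhang, "Deviation optimal learning using greedy $Q$-aggregation," *Ann. Statist.*, vol. 40, 2012.

[11] J. Cohen, E. Rosenfeld, and J. Z. Kolter, "Certified adversarial robustness via randomized smoothing," in *ICML*, 2019.

[12] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[13] L.-A. Gottlieb and R. Krauthgamer, "A nonlinear approach to dimension reduction," in *SODA*, 2011.

[14] A. Venkitaraman, A. M. Javid, and S. Chatterjee, "R3Net: Random weights, rectifier linear units and robustness for artificial neural network," arXiv:1803.04186, 2018.

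[15] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.
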